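# Noise tolerance of equatorial-stabilizer shadow tomography: optimal thresholds and a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much dephasing noise equatorial-stabilizer fidelity estimation can tolerate, for every pure target and over all estimators. We assume that each controlled-$Z$ (CZ) gate causes independent $Z$-type faults at known rates and that all other operations are ideal. The answer is governed by the *fault radius* $t$, which measures the spread of the target's computational-basis distribution in a metric set by the noise. At small fixed error, the optimal sampling-copy number lies between $e^{\Omega(t^{2/3})}$ and $e^{\mathcal O(t)}$, with the radius taken at two different tail weights. Both exponents are attained, whereas unbiased estimators always have variance $e^{\Omega(t)}$ per copy. Suppose further that single-qubit faults have rate $\eta$ and $ZZ$ faults are no more frequent. Then $n$-qubit targets of Hamming radius $R$ have gate-error threshold $\Theta(1/(nR))$, and almost all targets cost $e^{\Theta(n^{3/2})}$ copies at constant $\eta$. Finally, among all nonadaptive, target-independent schemes made of a CZ circuit and single-qubit readout, the optimal worst-case cost is $e^{\Theta(1+n\sqrt\eta)}$, compared with $e^{\Theta(1+\eta n^2)}$ for uniformly random CZ circuits.

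## I. Introduction

Classical shadows estimate the fidelity with any pure target from a number of copies that does not depend on the qubit number $n$ [1]. Park, Teo and Jeong [2] showed that random CZ circuits, supplemented by computational-basis measurements, suffice for this task. Their measurement is called the (real) equatorial stabilizer POVM, or (R)ESPOVM.

One motivation for this scheme is noise tolerance. Reference [2] uses state injection to convert Pauli noise on CZ gates into dephasing, which does not spread through the circuit. It reports advantages for eight-qubit GHZ and W states, and asks which classes of targets enjoy a large improvement in the gate-error threshold.

Noise in shadow estimation can be inverted in post-processing [3], and its bias can be bounded when it is gate dependent [4]. The closest work is that of Zhang *et al.* [5]. For random CZ circuits with $ZZ$ faults of rate $\zeta\ll1/n$, they give an unbiased estimator with variance overhead $\mathcal O(e^{n^2\zeta/2})$. Sparser CZ circuits are studied in Ref. [6]. Exponential lower bounds are known for error mitigation in general [7] and for Pauli observables measured with noisy brickwork circuits [8]. These results do not give the optimal cost of a specified target.

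In this work, we answer the question of Ref. [2]. We first characterize the optimal copy number of every target, up to constants in the exponent and in the accuracy (Theorem 1). We then show that an $n$-independent cost is possible exactly when the fault radius $t$ stays bounded (Theorem 2). Beyond this threshold the cost need not be exponential in $t$. Biased estimators reach $e^{\mathcal O(t^{2/3})}$ for some targets, and no target allows a smaller power of $t$.

Furthermore, we evaluate the cost for GHZ, W, Dicke, graph and Haar-random states (Theorem 3). We show that, with a fixed parallel gate schedule, the asymptotic gains disappear under depolarizing noise (Theorem 4). Finally, we optimize over all distributions of CZ circuits (Theorem 5).

Several tools are borrowed. The duality between linear estimators and two-point tests is classical [9], and has been applied to fidelity estimation [10] and population recovery [11]. Chebyshev approximation of projectors is also standard [12]. Weighted hypercube Laplacians were used to certify random states in Ref. [13], and superpositions of random product states serve as hard instances in Ref. [14]. The exponent $2/3$ comes from the structure theorem of Arora, Rao and Vazirani [15].

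## II. Preliminaries

Throughout, $n\ge4$ and $d=2^n$. The target is $\sigma=|\psi\rangle\langle\psi|$, and $\mu(x)=|\langle x|\psi\rangle|^2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Equatorial stabilizer POVMs

An ESPOVM run draws a uniformly random symmetric matrix $A\in\mathbb F_2^{n\times n}$ and applies $\mathrm{CZ}_{ij}$ whenever $i<j$ and $A_{ij}=1$. Qubit $i$ is read in the $X$ basis if $A_{ii}=0$ and in the $Y$ basis otherwise. The outcome $p$ labels an equatorial state $\phi=\phi_{A,p}$. The RESPOVM sets the diagonal of $A$ to zero and is used only for real targets. Theorems 1–4 hold for both measurements.

We need two facts from Ref. [2].

**(F1)** Let $B$ be Hermitian with zero diagonal. In a noiseless ESPOVM run on $\rho$, the variable $d\langle\phi|B|\phi\rangle$ has mean $\mathrm{tr}(\rho B)$ and second moment at most $14\|B\|_F^2$. For the RESPOVM and real $B$, the same holds for $\frac d2\langle\phi|B|\phi\rangle$.

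**(F2)** For uniformly random $\phi$ and any unit vector $v$, we have $\mathbb E\,|\sqrt d\langle\phi|v\rangle|^6\le15$. This holds because the nonzero entries of the third moment equal $d^{-3}$ and are covered by the 15 pairings of six indices.

### B. Gate noise and the fault metric

Each applied gate $\mathrm{CZ}_{ij}$ causes the faults $Z_i$, $Z_j$ and $Z_iZ_j$ with probabilities $\eta$, $\eta$ and $\zeta$, respectively. All faults are independent, and $\eta,\zeta\le1/4$. When $\zeta=\eta$ the three errors are equally likely. The case $\eta=0$ is the $ZZ$ model of Ref. [5].

For $s\in\mathbb F_2^n$, the parity $(-1)^{p\cdot s}$ measures a Hermitian Pauli operator $P_{A,s}\propto X^sZ^{As}$. The noisy outcome distribution is therefore

$$d\Pr[p\,|A]=\sum_s(-1)^{p\cdot s}\lambda_A(s)\,\mathrm{tr}(\rho P_{A,s}),\tag{1}$$

$$\lambda_A(s)=\prod_{i<j:\,A_{ij}=1}(1-2\eta)^{s_i+s_j}(1-2\zeta)^{s_i\oplus s_j}.$$

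Set $w_{ij}(s)=\eta(s_i+s_j)+\zeta(s_i\oplus s_j)$ and

$$D(s)=\sum_{i<j}w_{ij}(s)=\eta(n-1)|s|+\zeta|s|(n-|s|).$$

We call $D(x,y)=D(x\oplus y)$ the *fault metric*. It equals twice the expected number of faults that flip the relative sign of $|x\rangle$ and $|y\rangle$. It is a weighted Hamming distance in the coordinates $x_i$ and $x_i\oplus x_j$, and so obeys the triangle inequality.

The *fault radius* $t_\delta$ is the least radius of a $D$-ball with $\mu$-mass at least $1-\delta$. The *Hamming radius* $R_\delta$ is defined in the same way with Hamming balls.

Let $\lambda_*$ denote $\lambda_A$ for the complete graph. Since $e^{-3q}\le1-2q\le e^{-2q}$ for $0\le q\le1/4$,

$$e^{-3D(s)}\le\lambda_*(s)\le\lambda_A(s)\le1.\tag{2}$$

For Hermitian $B$, we have $|\mathrm{tr}(BP_{A,s})|=|\sum_x(-1)^{x\cdot As}B_{x,x\oplus s}|$. If $s\ne0$, then $As$ is uniform on $\mathbb F_2^n$ for the ESPOVM and on $s^\perp$ for the RESPOVM. Parseval's identity gives

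$$\mathbb E_A\,\mathrm{tr}(BP_{A,s})^2\le2\sum_x|B_{x,x\oplus s}|^2\qquad(s\neq0).\tag{3}$$

Finally, $N_\varepsilon=N_\varepsilon(\psi)$ is the least positive number of runs with which $\langle\psi|\rho|\psi\rangle$ can be estimated within $\varepsilon$, with probability at least $2/3$, for every $\rho$. Each run is either a noisy equatorial run or a noiseless computational-basis run, and this choice may be adaptive. The estimator knows $\psi$, the fault rates and the sampled matrices. Its running time is unrestricted.

## III. Optimal estimation from noisy data

Two states with the same diagonal can be distinguished only by equatorial runs. For their difference $\Delta$, define

$$\chi(\Delta)=\mathbb E_A\sum_s\lambda_A(s)^2\,\mathrm{tr}(\Delta P_{A,s})^2,\qquad W(\Delta)=\sum_{x,y}|\Delta_{xy}|^2e^{-D(x,y)/8}.$$

The first quantity measures the information in one run. The noise and the measured operators both depend on $A$, so an estimator could favor circuits with unusually few gates. The next lemma accounts for this.

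**Lemma 1.** Let $\Delta$ be Hermitian with zero diagonal.

(i) If $\|\Delta\|_F\le1$ and $\sum_x|\Delta_{x,x\oplus s}|\le1$ for all $s$, then $\chi(\Delta)\le6\sqrt{W(\Delta)}$.

(ii) If $\|\Delta\|_1\le1$ and $\langle\psi|\Delta|\psi\rangle>2\varepsilon$, then $N_\varepsilon\ge1/(54\sqrt{W(\Delta)})$.

In the other direction, one may replace $\sigma$ by any observable that is close to it in operator norm. Let $K_\varepsilon$ be the least $K\ge0$ for which some Hermitian $O$ satisfies

$$\|O-\sigma\|\le\varepsilon,\qquad O_{xy}=0\ \text{ if }D(x,y)>K,\qquad\sum_{x\ne y}|O_{xy}|^2\le e^K.$$

No estimator does essentially better than this replacement followed by noise inversion. The proofs are in Appendix A.

**Theorem 1. [Optimal cost of every target]** For every pure target and $0<\varepsilon<1$,

$$\frac{\varepsilon}{55}\,e^{K_{4\varepsilon}/16}\le N_\varepsilon\le\frac C{\varepsilon^2}\,e^{7K_{\varepsilon/2}}.$$

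## IV. Sampling-copy complexity

We now express the cost through the fault radius. Truncating $\psi$ to a ball gives a cost exponential in its radius. A polynomial in an operator that connects nearby strings can do better, but only if the target occupies many separate clusters, which raises the Frobenius norm. Balancing these effects gives the following result, proved in Appendix B.

**Theorem 2. [Two-thirds law]**

(i) For every $\delta\in(0,1)$ there are $c_\delta,\varepsilon_\delta>0$, depending only on $\delta$, such that every pure target satisfies
$$N_\varepsilon\ge c_\delta\exp\!\big(c_\delta\,t_\delta^{2/3}\big)\qquad(\varepsilon\le\varepsilon_\delta).$$

(ii) With $\delta=\varepsilon^2/4$, every pure target satisfies $N_\varepsilon\le C\varepsilon^{-2}e^{14t_\delta}$. For any $\delta$, the unmodified estimator of Ref. [2] has bias at most $12t_\delta+3\sqrt\delta$.

(iii) Both exponents occur. A balanced superposition of two basis states has $N_\varepsilon\ge e^{t_\delta/16}/54$ for $\varepsilon<1/4$. On the other hand, let $\tau=(\eta+\zeta)n^2\in[8,n^{3/2}]$. A product of $\lceil\tau^{2/3}\rceil$ GHZ states on nearly equal blocks has $\tau/32\le t_\delta\le\tau$ for all $\delta\le1/32$, and
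$$N_\varepsilon\le\exp\!\big(C\tau^{2/3}\ln(2/\varepsilon)\big).$$

(iv) If $t_\delta>0$, any estimator that uses $N$ runs and is unbiased for all $\rho$ has variance at least $\delta^2e^{t_\delta/16}/(6N)$ at $\rho=I/d$.

By parts (i) and (ii), a sequence of targets and fault rates has an $n$-independent cost at every fixed accuracy **if and only if** $t_\delta$ stays bounded for every $\delta$. If $\zeta\le\eta$, then

$$\tfrac12\eta n|s|\le D(s)\le2\eta n|s|.\tag{4}$$

The condition then becomes $\eta=\mathcal O(1/(nR_\delta))$ for every $\delta$, and we call this scale the gate-error threshold. It is $\Theta(1/n)$ for the W state and $\Theta(1/n^2)$ for the GHZ state. A threshold far above $1/n^2$ requires the target to concentrate in a Hamming ball of radius $o(n)$.

When $\eta=0$, complementary strings are at distance zero and the GHZ state has $t_\delta=0$. This recovers its immunity to even-weight errors, observed in Ref. [2].

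For standard targets we can determine the cost at every noise rate (Appendix C). A *phase state* is a state with uniform $\mu$, such as a graph or hypergraph state.

**Theorem 3. [Costs of standard targets]** Let $\zeta\le\eta$ and fix $\varepsilon$ below a sufficiently small absolute constant. Up to factors depending only on $\varepsilon$, the quantity $\ln(2N_\varepsilon)$ is as follows.

| Target | $\ln(2N_\varepsilon)$ |
|---|---|
| GHZ state | $1+\eta n^2$ |
| W state | $1+\eta n$ |
| Dicke state of weight $1\le k\le n/2$ | $1+k\min\{\eta n,\ln(en/k)\}+\eta n\sqrt k$ |
| Any phase state | $1+\min\{\eta n^2,n\}+\eta n^{3/2}$ |

The last row also holds for a Haar-random real or complex target, with probability tending to one as $n\to\infty$.

At constant $\eta$, almost every target thus costs $e^{\Theta(n^{3/2})}$ copies, whereas unbiased estimators have variance $e^{\Omega(n^2)}$ per copy.

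## V. Noise tolerance of other implementations

We first ask whether the conversion to dephasing is needed. Let $n$ be even, and schedule the qubit pairs in $n-1$ fixed rounds of perfect matchings. Suppose that, after each applied CZ gate, its two qubits are completely depolarized with probability $\eta$. Appendix D proves the following.

**Theorem 4. [Depolarizing gates]** In this model, every target with $\max_x\mu(x)\le1-\delta$ satisfies
$$N_\varepsilon\ge c\exp\!\big(c\min\{\eta n^2,n\}\big)\qquad(\varepsilon<\delta/4).$$
Conversely, $N_\varepsilon\le C/\varepsilon^2$ for every target if $\eta\le c\varepsilon^2/n^2$.

Relative to this schedule, converting the noise to dephasing with $\zeta\le\eta$ raises the threshold of the W state by a factor $\Theta(n)$. It changes that of the GHZ state by at most a constant factor.

Next, we return to dephasing and allow the circuits to change. In a *CZ scheme*, each run applies a noisy CZ circuit directly to the input and then reads every qubit in an arbitrary single-qubit basis. There are no ancillas. All graphs and bases are drawn in advance, from any joint distribution that is independent of the target. Let $N^*$ be the least number of runs with which a CZ scheme achieves error $1/4$, with probability at least $2/3$, for every pure target and every input.

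**Theorem 5. [Optimal CZ scheme]** If $0<\eta\le1/4$ and $\zeta\le\eta$, then
$$\ln(2N^*)=\Theta(1+n\sqrt\eta).$$

Redesigning the ensemble therefore replaces the worst-case exponent $\eta n^2$ by its square root. However, no distribution of graphs raises the worst-case threshold above $\Theta(1/n^2)$. The optimal scheme uses independent blocks of about $1/\sqrt\eta$ qubits (Appendix E).

## VI. Discussion

The targets that benefit from equatorial measurements under dephasing are exactly those concentrated in the fault metric. For them, the original estimator already has small bias at the optimal threshold scale. Above the threshold, bias becomes useful. With polynomially many copies, unbiased estimators tolerate a fault radius $\mathcal O(\log n)$, while the best estimator tolerates $\Theta(\log^{3/2}n)$ for the most favorable targets.

Our statements concern scaling, with noise on every applied gate. They do not conflict with the eight-qubit simulations of Ref. [2], which exempt neighboring gates. They also concern only the specified architectures. Target-dependent Pauli measurements handle GHZ and W states without entangling gates [16]. Logarithmic-depth circuits of noncommuting gates [17] use $\mathcal O(n\log n)$ gates and so tolerate $\eta\sim1/(n\log n)$. Theorem 5 shows that no CZ scheme can match this.

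The sharp constants in the exponents remain open, as does the effect of adaptive circuit choices on Theorem 5.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### 1. Proof of Lemma 1

Write $F_s=\mathrm{tr}(\Delta P_{A,s})$, $S_s=\sum_x|\Delta_{x,x\oplus s}|^2$ and $W=W(\Delta)$. Then $F_0=0$ and $|F_s|\le1$. The value $F_s^2$ depends on $A$ only through $As$.

Suppose that $k=|s|\ge2$, and fix $i$ with $s_i=1$. The edges avoiding $i$ are jointly independent of $As$. Indeed, whatever their values, row $i$ makes the coordinates $(As)_j$, $j\ne i$, uniform. The remaining coordinate is uniform for the ESPOVM, and is fixed by $s\cdot As=0$ for the RESPOVM.

The pairs containing $i$ contribute $\eta(n+k-2)+\zeta(n-k)$ to $D(s)$. Since $k\ge2$ and $n\ge4$, this is at most $\frac23D(s)$. Moreover, $w_e(s)\le1/2$ for each pair $e$, and $(1+e^{-4w})/2\le e^{-w}$ on $[0,1/2]$. By Eq. (3),

$$\mathbb E[\lambda_A(s)^2F_s^2]\le\mathbb E[F_s^2]\prod_{e\not\ni i}\frac{1+e^{-4w_e(s)}}2\le2S_se^{-D(s)/3}.$$

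Now let $s$ be supported on a single qubit $i$, so that $D(s)=D_1:=(n-1)(\eta+\zeta)\le(n-1)/2$. If $i$ has degree at least $(n-1)/4$, then $\lambda_A(s)^2\le e^{-D_1}$. A smaller degree has probability at most $e^{-(n-1)/8}$ by Hoeffding's inequality.

Summed over $i$, these small-degree events contribute at most $ne^{-(n-1)/8}$ to $\chi$. By Eq. (3), they also contribute at most $2\sum_{|s|=1}S_s\le2e^{D_1/8}W$. The geometric mean of the two bounds is at most
$$\big(2Wne^{-(n-1)/16}\big)^{1/2}\le4\sqrt W.$$
Hence $\chi\le2W+4\sqrt W\le6\sqrt W$, which proves (i).

For (ii), the bound $\|\Delta\|_1\le1$ implies both hypotheses of (i), because $\sum_x|\Delta_{x,x\oplus s}|=\mathrm{tr}(\Delta U)$ for some unitary $U$. Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and set
$$\rho_\pm=\Delta_\pm+(1-\mathrm{tr}\,\Delta_\pm)I/d.$$
Then $\rho_+-\rho_-=\Delta$ and $\rho_\pm\ge I/(2d)$. Computational-basis runs have the same law on both states. By Eq. (1), an equatorial run has chi-squared divergence, and hence relative entropy, at most $2\chi\le12\sqrt W$.

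The two fidelities differ by more than $2\varepsilon$, so the full records must differ by at least $1/3$ in total variation. The chain rule and Pinsker's inequality give $12N_\varepsilon\sqrt W\ge2/9$. ∎

### 2. Proof of Theorem 1

*Upper bound.* Let $O$ attain $K=K_{\varepsilon/2}$. For a real target, replace $O$ by its real part, which preserves all three conditions.

For each pair on which no gate was applied, sample the three faults classically and flip the corresponding outcome bits. This replaces $\lambda_A$ by $\lambda_*$. The data are now noiseless measurements of the state with entries $\lambda_*(x\oplus y)\rho_{xy}$.

Apply (F1) to the zero-diagonal matrix with entries $O_{xy}/\lambda_*(x\oplus y)$ for $x\neq y$. This estimates the off-diagonal part of $\mathrm{tr}(\rho O)$ without bias. By Eq. (2), the second moment is at most $14e^{7K}$. Computational-basis runs estimate the diagonal part with second moment at most $\|O\|^2\le4$. Chebyshev's inequality and $\|O-\sigma\|\le\varepsilon/2$ give the claim.

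*Lower bound.* Put $b=55N_\varepsilon$. Let $\mathcal C$ be the convex set of Hermitian $O$ with arbitrary diagonal and
$$\sum_{x\ne y}|O_{xy}|^2e^{D(x,y)/8}\le b^2.$$
Suppose that $\mathcal C$ misses the closed operator-norm ball of radius $3\varepsilon$ around $\sigma$. A separating hyperplane gives a Hermitian $\Delta$ with $\|\Delta\|_1=1$ and
$$\mathrm{tr}(\Delta\sigma)-3\varepsilon\ge\sup_{O\in\mathcal C}\mathrm{tr}(\Delta O).$$
The supremum is finite, so $\Delta$ has zero diagonal and the supremum equals $b\sqrt{W(\Delta)}$. Thus $\langle\psi|\Delta|\psi\rangle>2\varepsilon$ and $\sqrt{W(\Delta)}\le1/b$. Lemma 1 gives $N_\varepsilon\ge b/54$, a contradiction.

Therefore some $O\in\mathcal C$ has $\|O-\sigma\|\le3\varepsilon$. Delete its entries with $D(x,y)>K:=16\ln(b/\varepsilon)$. This changes $O$ by at most $be^{-K/16}=\varepsilon$ in Frobenius norm. Since $b^2\le e^K$, we conclude that $K_{4\varepsilon}\le16\ln(55N_\varepsilon/\varepsilon)$. ∎

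## Appendix B: Proof of the two-thirds law

### 1. Tools

Let $\psi_S$ be the unnormalized restriction of $\psi$ to a set $S$ of strings. We use two zero-diagonal operators, each of trace norm at most one. The first, $\Delta_S$, is half the off-diagonal part of $|\psi_S\rangle\langle\psi_S|$. It satisfies

$$\langle\psi|\Delta_S|\psi\rangle=\tfrac12\Big(\mu(S)^2-\sum_{x\in S}\mu(x)^2\Big),\qquad W(\Delta_S)\le\sum_{x,y\in S}\mu(x)\mu(y)e^{-D(x,y)/8}.\tag{B1}$$

The second is $\Delta_{S,T}=|\psi_S\rangle\langle\psi_T|+|\psi_T\rangle\langle\psi_S|$, for disjoint sets at minimum distance $D(S,T)$. It satisfies

$$\langle\psi|\Delta_{S,T}|\psi\rangle=2\mu(S)\mu(T),\qquad W(\Delta_{S,T})\le e^{-D(S,T)/8}.\tag{B2}$$

**Lemma 2 (Arora, Rao and Vazirani [15, Theorem 1]).** For every $\gamma>0$ there are $a,b>0$ with the following property. Consider a list of $m\ge2$ real unit vectors whose squared distances obey the triangle inequality and average at least $\gamma$. Then there are two sublists, each of length at least $am$, such that every squared distance between them is at least $b/\sqrt{\ln m}$.

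**Lemma 3.** Let $H$ be a Hermitian operator on the span of $M$ basis states, with $H_{xy}=0$ for $|x\oplus y|>r$. Suppose that its kernel is spanned by $\psi$ and its other eigenvalues lie in $[g,\kappa g]$, with $g>0$. Then
$$K_\varepsilon\le\ln M+C(\eta+\zeta)\,nr\sqrt\kappa\,\ln(2/\varepsilon).$$

*Proof.* A rescaled Chebyshev polynomial $q$ of degree at most $C\sqrt\kappa\ln(2/\varepsilon)$ has $q(0)=1$ and $|q|\le\varepsilon$ on $[g,\kappa g]$. Take $O=q(H)$ on the given span and zero on its complement. Then $\|O-\sigma\|\le\varepsilon$ and $\|O\|_F^2\le M$. The entries of $O$ vanish beyond Hamming distance $r\deg q$, and $D(s)\le(\eta+\zeta)n|s|$. ∎

### 2. Proof of Theorem 2(i)

Write $t=t_\delta$. Since $N_\varepsilon\ge1$, we may assume that $t$ exceeds a large constant depending on $\delta$. Let $a,b$ be the constants of Lemma 2 for $\gamma=\delta/5$, and set
$$L=t^{2/3},\qquad\theta=\min\{1/8,\,b/15\},\qquad r=\theta L.$$
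Call a string *light* if the $D$-ball of radius $r$ around it has mass below $e^{-L}$, and *heavy* otherwise.

*Case 1: the set $S$ of light strings has mass at least $\delta/4$.* Equation (B1) gives
$$\langle\psi|\Delta_S|\psi\rangle\ge\tfrac12(\delta^2/16-e^{-L})\ge\delta^2/64,\qquad W(\Delta_S)\le e^{-L}+e^{-r/8}.$$
Lemma 1(ii) proves the claim for $\varepsilon<\delta^2/128$.

*Case 2: the heavy strings have mass above $1-\delta/4$.* Choose a maximal family of heavy strings $z_j$ at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $e^L$ of them. Partition the heavy strings into cells $C_j$, with $C_j$ within distance $2r$ of $z_j$.

Put $M=4e^L/\delta$, and form a list in which $z_j$ appears $\lfloor M\mu(C_j)\rfloor$ times. Its length $m$ lies between $(1-\delta/2)M$ and $M$.

Fix an entry $z$. The cells whose centers are within $t/4$ of $z$ lie in a ball of radius $t/4+2r<t$, which has mass below $1-\delta$. They account for at most $(1-\delta)M$ entries. Hence at least $\delta m/2$ entries are farther than $t/4$ from $z$.

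There are real unit vectors $v_x$ with $\langle v_x,v_y\rangle=e^{-D(x,y)/t}$. To construct them, assign to the two values of each coordinate of weight $w$ two planar unit vectors with inner product $e^{-w/t}$, and take tensor products. The squared distance
$$\|v_x-v_y\|^2=2\big(1-e^{-D(x,y)/t}\big)$$
is an increasing concave function of $D$ that vanishes at zero, so it obeys the triangle inequality. Its average over our list is at least $\delta(1-e^{-1/4})\ge\delta/5$.

Lemma 2 supplies two sublists of length at least $am$. We have $\|v_x-v_y\|^2\le2D(x,y)/t$ and $\ln m\le2L$, so their fault distance is at least
$$\frac{bt}{2\sqrt{2L}}\ge\frac{bL}3.$$
Let $S$ and $T$ be the unions of the corresponding cells. Each has mass at least $am/M\ge a/2$, and $D(S,T)\ge bL/3-4r\ge r$. Equation (B2) and Lemma 1(ii) give $N_\varepsilon\ge e^{\theta L/16}/54$ for $\varepsilon<a^2/4$. ∎

### 3. Proof of Theorem 2(ii)–(iv)

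*(ii)* Let $O$ project onto the restriction of $\psi$ to a ball that defines $t_\delta$. Then $\|O-\sigma\|\le\sqrt\delta$, so $K_{\sqrt\delta}\le2t_\delta$ and Theorem 1 applies.

By Eq. (1), the bias of the unmodified estimator is at most
$$\mathbb E_A\sum_{s\ne0}\big(1-\lambda_A(s)\big)\,\big|\mathrm{tr}(\rho P_{A,s})\,\mathrm{tr}(\sigma P_{A,s})\big|.$$
Equation (2) gives $1-\lambda_A\le\min\{1,3D\}$. By Cauchy–Schwarz and Eq. (3), the bias is at most
$$2\Big(\sum_{x,y}\mu(x)\mu(y)\min\{1,3D(x,y)\}^2\Big)^{1/2}\le2\sqrt{36t_\delta^2+2\delta}\le12t_\delta+3\sqrt\delta.$$

*(iii)* For a balanced superposition of $|x\rangle$ and $|y\rangle$, we have $t_\delta\le D(x,y)$. Apply Eq. (B2) to $\{x\}$ and $\{y\}$.

For the second example, let $m=\lceil\tau^{2/3}\rceil\in[4,n]$ and use blocks of size at most $2n/m$. If $x,y$ are independent samples from $\mu$, then $s=x\oplus y$ is a uniformly random union of blocks. Thus $\mathbb E|s|=n/2$ and $\mathrm{Var}|s|\le n^2/(2m)\le n^2/8$, which gives $\mathbb E D(s)\ge\tau/8$. Since $D\le\tau$, we also have $t_\delta\le\tau$ and $\mathbb ED(s)\le2t_\delta+2\delta\tau$. This proves the bounds on $t_\delta$.

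Let $\bar X_j$ flip block $j$. Apply Lemma 3 to $H=\sum_j(I-\bar X_j)$ on the block-constant strings, with $M=2^m$, $r=2n/m$ and $\kappa=m$. We obtain
$$K_{\varepsilon/2}\le m+C\tau m^{-1/2}\ln(4/\varepsilon).$$
Both terms have order at most $\tau^{2/3}\ln(2/\varepsilon)$, and Theorem 1 completes the proof.

*(iv)* Let $\Delta$ retain the entries of $\sigma$ with $D(x,y)\ge t_\delta$. It satisfies the hypotheses of Lemma 1(i). Minimality of $t_\delta$ gives $\mathrm{tr}(\sigma\Delta)\ge\delta$, and $W(\Delta)\le e^{-t_\delta/8}$.

Along the family $\rho=I/d+h\Delta$ at $h=0$, an equatorial run has Fisher information $\chi(\Delta)\le6e^{-t_\delta/16}$. A computational-basis run has none. The Cramér–Rao inequality gives the claim. ∎

## Appendix C: Costs of standard targets

Put $u=\eta n$ and use Eq. (4) throughout. The GHZ row follows from Eq. (B2) and from Theorem 1 with $O=\sigma$. The W state is the Dicke state with $k=1$. For phase and Haar-random states, set $k=n$ below.

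Write a Haar-random target as $g/\|g\|$, where the entries of $g$ are independent standard Gaussians. With probability $1-o(1)$, it has $\max_x\mu(x)\le4n/d$.

### 1. Lower bounds

First apply Eq. (B1) with $S$ the whole cube, for which $\langle\psi|\Delta_S|\psi\rangle\ge1/4$.

For Dicke states, the overlap of two samples from $\mu$ is hypergeometric with mean $k^2/n\le k/2$. By the Chernoff–Hoeffding bound, it reaches $3k/4$ with probability at most $e^{-ck\ln(en/k)}$. Otherwise the samples are at Hamming distance above $k/2$. For phase and Haar-random states, a Hamming ball of radius $n/4$ has mass at most $4ne^{-n/8}$. In all cases,
$$W(\Delta_S)\le Ce^{-ck\ln(en/k)}+e^{-cuk}.$$
Lemma 1 gives the term containing the minimum.

Next, let $f(x)$ be the weight of $x$ on the first $\lfloor n/2\rfloor$ qubits. Under the Dicke or uniform distribution, $f$ is hypergeometric or binomial. Its variance is at least $ck$ and its fourth central moment is at most $Ck^2$. The Paley–Zygmund inequality gives an absolute $c_0>0$ such that independent samples satisfy
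$$\Pr[f(x)-f(y)\ge c_0\sqrt k]\ge c_0.$$

The lower and upper $c_0/3$-quantiles of $f$ therefore differ by at least $c_0\sqrt k$. The corresponding tail sets $S,T$ have mass at least $c_0/3$ and Hamming distance at least $c_0\sqrt k$. For a Haar-random target, use the sets of the uniform distribution. By the law of large numbers, they have mass at least $c_0/4$ with probability $1-o(1)$. Equation (B2) gives the term $u\sqrt k$.

### 2. Upper bounds

Taking $O=\sigma$ gives $K_{\varepsilon/2}\le4uk$. By Theorem 1, it remains to prove
$$K_{\varepsilon/2}\le k\ln(en/k)+C_\varepsilon u\sqrt k.$$

For a Dicke state, use the Laplacian of the Johnson graph, which joins weight-$k$ strings at distance two. Its eigenvalues are $j(n+1-j)$ for $0\le j\le k$. Lemma 3 applies with $M=\binom nk$, $r=2$ and $\kappa=k$.

For a phase state, conjugate $\sum_i(I-X_i)$ by the diagonal unitary that maps $|+\rangle^{\otimes n}$ to $\psi$. Here $M=d$, $r=1$ and $\kappa=n$.

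For a Haar-random target, let $G=\{x:\alpha\le|g_x|^2\le1/\alpha\}$. Choose $\alpha=\alpha(\varepsilon)$ small enough that $\Pr[x\notin G]\le1/64$ and that $\mu(G)\ge1-\varepsilon^2/16$ with probability $1-o(1)$. A given string has more than $n/2$ neighbors outside $G$ with probability at most $2^n64^{-n/2}=4^{-n}$. We may thus assume that every string has at least $n/2$ neighbors in $G$.

Let $x'=x$ if $x\in G$, and otherwise let $x'$ be a uniformly random neighbor of $x$ in $G$. For a function $h$ on $G$, define
$$Q(h)=\sum_{\{x,y\}:\,|x\oplus y|=1}\mathbb E\,|h(x')-h(y')|^2.$$
This form couples only strings at distance at most three. It satisfies
$$2\min_m\sum_{x\in G}|h(x)-m|^2\le Q(h)\le6n\sum_{x\in G}|h(x)|^2.$$
The left inequality follows from Jensen's inequality and the hypercube Poincaré inequality, applied to $x\mapsto\mathbb Eh(x')$. The right one uses $\sum_x\Pr[x'=z]\le3$ for each $z\in G$.

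Define $H$ on the span of $G$ by $\langle v|H|v\rangle=Q(v/g)$, with entrywise division. Its kernel is spanned by $\psi_G$, and its other eigenvalues lie in $[2\alpha,6n/\alpha]$. The projector onto $\psi_G$ is within $\varepsilon/4$ of $\sigma$. Lemma 3, with $r=3$ and error $\varepsilon/4$, gives the required bound. ∎

## Appendix D: Depolarizing gates

Equation (1) remains valid with $\lambda_A(s)=(1-\eta)^{h(s)}$. Here $h(s)$ counts the applied gates whose qubits meet the readout Pauli operator, propagated backward to just after that gate. After round $j$, this operator has support
$$\mathrm{supp}(s)\cup\mathrm{supp}(A_{>j}s),$$
where $A_{>j}$ contains the edges of later rounds.

Choose an absolute $\beta\in(0,1/8]$ such that at most $e^{n/40}$ strings have weight below $\beta n$. We claim that, with probability $1-Ce^{-cn}$, the support has size at least $\beta n$ for all $s\ne0$ and $j\le n/2$.

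This is immediate if $|s|\ge\beta n$. Otherwise fix $i\in\mathrm{supp}(s)$, and consider its $n/2-1$ partners in the rounds after $n/2$. Conditional on all other edges, each partner outside $\mathrm{supp}(s)$ enters the support independently with probability $1/2$. The support is thus smaller than $\beta n$ with probability at most $Ce^{-n/20}$. A union bound over $s$ and $j$ proves the claim.

For fixed $s$, reveal the rounds from last to first. While the support has size at least $\beta n$, each round $j\le n/2$ contains at least $\beta n/2$ pairs that meet it. Each pair receives a gate according to a fresh fair coin. Hence the probability that the claim holds and $h(s)<\beta n^2/16$ is at most $e^{-\beta n^2/32}$. A second union bound shows that
$$\lambda_A(s)^2\le e^{-\beta\eta n^2/8}\qquad\text{for all }s\ne0,$$
except for a fraction $Ce^{-cn}$ of matrices $A$.

Let $\Delta$ be half the off-diagonal part of $\sigma$, so that $\langle\psi|\Delta|\psi\rangle\ge\delta/2>2\varepsilon$. Form $\rho_\pm$ as in Appendix A. Erasing the outcomes of exceptional matrices changes each $N$-run record by at most $CNe^{-cn}$ in total variation. By Eq. (3), each modified run has relative entropy at most $4e^{-\beta\eta n^2/8}$. Pinsker's inequality gives
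$$\tfrac13\le CNe^{-cn}+\big(2Ne^{-\beta\eta n^2/8}\big)^{1/2},$$
which proves the lower bound.

Conversely, the noiseless estimator succeeds with probability $5/6$ using $C/\varepsilon^2$ runs. If $\eta\le c\varepsilon^2/n^2$, all these runs are free of faults with probability at least $5/6$. ∎

## Appendix E: The optimal CZ scheme

### 1. Upper bound

Split the qubits into $L=\lceil n\sqrt\eta\rceil$ nearly equal blocks. There are at most $n/(2\sqrt\eta)$ pairs inside blocks. Choose a uniformly random subset $J$ of blocks. Measure those in $J$ with independent ESPOVMs and the others in the computational basis.

As in Appendix A, simulate the faults of the absent gates inside the blocks of $J$. The noise then becomes a fixed dephasing channel $\Lambda_J$.

Let $\sigma_J$ retain the entries $\sigma_{xy}$ for which $x$ and $y$ differ in exactly the blocks of $J$, and put $B_J=\Lambda_J^{-1}(\sigma_J)$. Taking the diagonal part on a block does not increase the trace norm, and taking the off-diagonal part at most doubles it. Inverting a fault of rate $q$ multiplies it by at most $(1-2q)^{-1}\le e^{3\eta}$. There are three faults per pair, so
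$$\|B_J\|_1\le2^Le^{9n\sqrt\eta/2}.$$

Let $\phi$ be the product of the equatorial outcomes, $d_J$ its dimension, and $p$ the computational-basis outcome. The estimator is $2^LY_J$, where
$$Y_J=d_J\langle\phi,p|B_J|\phi,p\rangle.$$
The mean formula in (F1) is a linear operator identity, so it extends to tensor products. Hence $\mathbb E[Y_J\,|J]=\mathrm{tr}(\rho\sigma_J)$. Since $\sum_J\sigma_J=\sigma$, the estimator is unbiased.

For uniformly random $\phi$, apply (F2) block by block, together with Minkowski's inequality. This gives $\|\sqrt{d_J}\langle\phi|v\rangle\|_{L^6}\le15^{L/6}\|v\|$. By spectral decomposition, every Hermitian $B$ on the blocks of $J$ satisfies
$$\|d_J\langle\phi|B|\phi\rangle\|_{L^3}\le15^{L/3}\|B\|_1.$$
Hölder's inequality for each $p$ now yields
$$\mathbb E[Y_J^2\,|J]=\sum_p\mathbb E_\phi\big[d_J\langle\phi,p|\Lambda_J(\rho)|\phi,p\rangle\,Y_J^2\big]\le15^L\|B_J\|_1^2.$$
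The estimator has second moment at most $240^Le^{9n\sqrt\eta}$, and Chebyshev's inequality gives the upper bound.

### 2. Lower bound

Draw $k=\lfloor n\sqrt\eta/200\rfloor$ qubit positions independently and uniformly. Obtain $|a\rangle$ from $|0^n\rangle$, and $|b\rangle$ from $|1^n\rangle$, by replacing the qubits at these positions with independent Haar-random qubit states. Since $k<n$, the two states are orthogonal.

Take $\psi_\pm=(a\pm b)/\sqrt2$ as inputs and $\psi_+$ as the target. Fix any graph and readout bases, and let $E_o$ be the resulting noisy POVM. The two outcome distributions differ in total variation by at most
$$V=\sum_o|\langle b|E_o|a\rangle|.$$
We show that $\mathbb EV\le Ce^{-cn\sqrt\eta}$. Call a vertex a *hub* if its degree exceeds $1/\sqrt\eta$.

*At least $n/100$ hubs.* At least $n/200$ of them were not drawn. On each such hub, the single-qubit faults multiply $|a\rangle\langle b|$ by a factor of at most $e^{-2\sqrt\eta}$. The remaining operations do not increase the trace norm, so $V\le e^{-n\sqrt\eta/100}$.

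*Fewer than $n/100$ hubs.* The law of $(a,b)$ is invariant, up to phases, under products of $Z$ operators. By convexity it suffices to treat the noiseless circuit. Then $V=\sum_o\sqrt{p_a(o)p_b(o)}$, where $p_a$ and $p_b$ are the outcome distributions of $a$ and $b$.

Call a draw *bad* if it is a hub, or if it equals or neighbors an earlier non-hub draw. Given the earlier draws, this has probability at most
$$\frac1{100}+\frac kn\Big(1+\frac1{\sqrt\eta}\Big)\le\frac1{50}.$$
If $h$ draws are bad, the other $k-h$ form an independent set $\Gamma$ of the graph.

Restricting the outcomes to $\Gamma$ can only increase $V$. Since CZ gates are diagonal, this marginal is unchanged if all other qubits are first measured in the computational basis. Each of the two marginals is therefore a mixture of at most $2^h$ product distributions. In each product, every qubit of $\Gamma$ is measured in its chosen basis, possibly after a $Z$ gate.

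The square roots of the mixture weights sum to at most $2^{h/2}$, and these weights do not depend on the states on $\Gamma$. For a Haar-random qubit, each outcome probability is uniform on $[0,1]$, so its square root has mean $2/3$. Each qubit of $\Gamma$ thus contributes a factor $2(2/3)^2=8/9$. Subadditivity of the square root, followed by averaging over the draws one at a time, gives
$$\mathbb EV\le\mathbb E\big[2^h(8/9)^{k-h}\big]\le\Big(\frac89+\frac2{50}\Big)^k\le0.93^k.$$

The settings are independent of $(a,b)$. The average total variation between the two $N$-run records is therefore at most $CNe^{-cn\sqrt\eta}$. The inputs have fidelities $1$ and $0$, so this distance must be at least $1/3$. Hence $N^*\ge ce^{cn\sqrt\eta}$. ∎
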